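# Certifying Identifiable Preferences under Pairwise Feasibility Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

FABLE (Jin et al. 2026) personalizes a language-model agent with a linear bandit over memory, tool, and response choices. It promotes a preference to persistent state once a confidence sequence certifies its sign. When some actions are forbidden, a span condition describes which preferences remain identifiable. We ask how long an identifiable preference can take to certify, and we answer this for filters that forbid pairs of components. With $m$ levels per component and a preference of constant size, the best valid procedure needs $\exp(\Theta(W(m)))$ rounds in the worst case, and FABLE needs $\exp(\exp(\Theta(W(m))))$. Here $W$ is a weighted Ruzsa–Szemerédi function, which is $m^{2-o(1)}$ but $o(m^2)$. The same arguments show that the largest order of a torsion class in the first homology of an $n$-vertex clique complex is $\exp(\Theta(W(n)))$.

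## 1 Introduction

A personalized agent may have to assess a preference without executing the actions that define it. Suppose that concise and detailed answers are compared at a reference setting that uses profile memory and web search. One user permits each of these separately but forbids their combination. For this user, the comparison must be reconstructed from feedback on other actions.

Jin et al. (2026) give two relevant results. A contrast is identified exactly when it lies in the span of the feasible features. If its posterior variance decays at an assumed rate, it is promoted after a corresponding number of informative observations. Neither result says what rate identification guarantees, or how quickly the policy collects those observations.

The central difficulty is that feedback can reach a contrast through a long sequence of cancellations, each of which amplifies noise. Hadamard's inequality limits the amplification to $\exp(O(d))$ in feature dimension $d$. Pairwise filters have more structure. Permitting three pairs also permits the action they form, and such actions create shortcuts. We show that induced matchings measure how much amplification survives these shortcuts.

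Our contributions are as follows.

- We determine the worst-case amplification under pairwise filters, up to a constant factor in the exponent (Theorem 1).
- We bound FABLE's promotion time on any fixed feasible set without a variance-decay assumption. The bound is exponential in the squared amplification, and this dependence occurs (Theorem 2). We deduce the worst-case promotion times of FABLE and of the best procedure (Theorem 3).
- We obtain matching bounds on the order of torsion in clique complexes (Corollary 1).

## 2 Related Work

**Design and inference in linear bandits.** Elfving (1952) expressed the optimal variance of a contrast through the norm used below. Fiez et al. (2019) study pure exploration when the target actions differ from the measurable ones. These results take the geometry as given, whereas we determine its worst case for FABLE's dictionary. Our analysis of the policy uses the self-normalized inequality of Abbasi-Yadkori et al. (2011) and the optimism argument of Agrawal and Goyal (2013). Yan and Zhong (2026) obtain pull-count asymptotics for variance-inflated Thompson sampling with independent arms.

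**Large coefficients in tables and complexes.** Three-way tables admit exponentially large primitive relations (Berstein and Onn 2009; Kudo and Takemura 2012). Effective resistance in simplicial complexes can also be exponential (Black et al. 2023). Unrestricted two-complexes on $n$ vertices can have torsion of size $\exp(\Theta(n^2))$ (Kalai 1983; Newman 2019). Those constructions may select triples freely. A pairwise filter must accept every triple whose pairs it accepts.

**Torsion in clique complexes.** The closest result is Proposition 2.1 of the preprint *Torsion in flag complexes and the size of Moore spaces* (2026), which is the only part of that preprint we have consulted. It bounds the torsion subgroup by $\log|2\,\mathrm{Tor}|\le a(n)\log(12\mathrm en^2/a(n))$ for an extremal edge count $a(n)=o(n^2)$. The subquadratic phenomenon is therefore known for torsion. We claim no novelty for it or for the first reduction in Appendix A.2. What we add is an exchange argument leading to the weighted function $W$, and a construction showing that $W$ is the correct order.

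## 3 Certifying Preferences behind a Feasibility Filter

Logarithms are natural. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

### 3.1 Pairwise Filters and Identified Contrasts

An action $a=(i,j,s)\in[m]^3$, with $m\ge2$, consists of a memory mode, a tool mode, and a response style. At a fixed context, FABLE's feature vector $x(a)\in\mathbb R^d$ contains one-hot encodings of $(i,j)$, $(i,s)$, and $(j,s)$. Every other coordinate depends on a single component and is therefore a linear function of these three blocks. With the number of task types fixed,
$$
3m^2\le d\le Cm^2,\qquad 3\le\|x(a)\|_2^2\le12 .
$$

A feasible set $F\subseteq[m]^3$ is *pairwise* if it consists of all actions avoiding some list of forbidden pairs. Equivalently, it is the set of triangles of a tripartite graph. This includes bans on single levels.

A *contrast* is $w=x(a^+)-x(a^-)$, where $a^+$ and $a^-$ differ in one component and need not be feasible. It is *identified* if it lies in the span of $\{x(a):a\in F\}$. Its *amplification* is
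$$
L(F,w)=\min\Big\{\|\gamma\|_1:\ w=\sum_{a\in F}\gamma_a x(a)\Big\}.
$$
Both notions depend only on the three pair blocks. Let $L(m)$ be the maximum of $L(F,w)$ over pairwise $F$ and identified $w$.

### 3.2 Posterior Sampling and Promotion

The mean feedback is $f(a)=\bar b(a)+x(a)^\top\theta$, where the offset $\bar b$ is known. We run FABLE with prior $\mathcal N(0,I)$, unit noise scale, prior radius $\sqrt d$, and error levels $0.05$. Its state is
$$
\Lambda_t=I+\sum_{q<t}x(a_q)x(a_q)^\top,\qquad
\mu_t=\Lambda_t^{-1}\sum_{q<t}x(a_q)\big(y_q-\bar b(a_q)\big).
$$
It draws $\tilde\theta_t\sim\mathcal N(\mu_t,\nu_t^2\Lambda_t^{-1})$, where $\nu_t^2=9d\log(20t)$, and maximizes $\tilde f_t(a)=\bar b(a)+x(a)^\top\tilde\theta_t$ over $F$. It promotes the sign of $w^\top\mu_t$ when
$$
|w^\top\mu_t|>\beta_t\|w\|_{\Lambda_t^{-1}},\qquad
\beta_t=\sqrt d+\sqrt{\log\det\Lambda_t+2\log20}.
\tag{1}
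$$
We take its additional evidence-count requirement to be vacuous.

A *procedure* consists of any sampling policy and promotion rule, which may depend on $F,w,\bar b$. It is *valid* if, for every user, the probability of ever promoting a wrong sign is at most $0.05$. Its *promotion time* on an instance is the first round by which it has promoted the correct sign with probability at least $1/2$.

### 3.3 Weighted Induced Matchings

A matching is *induced* if its vertices span no other edge. Consider bipartite graphs with $n$ vertices on each side whose edges are partitioned into induced matchings $P_1,\dots,P_n$, some possibly empty. Maximizing over all such systems, define
$$
\mathrm{rs}(n)=\max\sum_i|P_i|,\qquad
W(n)=\max\sum_i|P_i|\Big(1+\log\frac ni\Big).
$$
Ruzsa and Szemerédi (1978), using the construction of Behrend (1946) for the lower bound, proved
$$
n^2\exp(-C\sqrt{\log n})\le\mathrm{rs}(n)=o(n^2).
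$$

**Lemma 1 (Properties of $W$).** The function $W$ is nondecreasing, $W(n)\ge n\log n$, and $W(kn)\le k^4W(n)$ for integers $k\ge1$. Moreover,
$$
\mathrm{rs}(n)\le W(n)\le\mathrm{rs}(n)\Big(2+\log\frac{n^2}{\mathrm{rs}(n)}\Big).
$$
In particular, $n^2\exp(-C\sqrt{\log n})\le W(n)=o(n^2)$.

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1 (Bounded linear feedback).** We have $\|\theta\|_\infty\le1$ and $f(a)\in[-1,1]$ on $F$. The feedback $y_t\in[-1,1]$ has conditional mean $f(a_t)$.

**Assumption 2 (Persistent constraints).** The context and the nonempty feasible set $F$ are fixed across rounds.

### 4.2 Amplification and time to promotion

**Theorem 1 (Worst-case amplification).** As $m\to\infty$,
$$
\log L(m)=\Theta(W(m)).
$$

**Theorem 2 (Promotion by FABLE).** Suppose Assumptions 1–2 hold, with $F$ arbitrary.

(a) Let $w$ be identified and let $\eta=|w^\top\theta|>0$. With probability at least $0.9$, FABLE promotes the correct sign by round
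$$
\exp\!\big(C(d+L(F,w)^2/\eta^2)\big).
$$

(b) Suppose $x(a)^\top\theta$ vanishes on $F\setminus\{a_0\}$ and has absolute value $\epsilon\in(0,1/4]$ at $a_0\in F$. Let $\bar b$ be $-1/2$ on the style of $a_0$ and zero on other styles, at least one of which is feasible. Let feedback take values in $\{\pm1\}$. Then the probability of any promotion by round $T$ is at most
$$
0.1+Cd^{9/2}\epsilon^2(1+\log T).
$$

Let $N_{\mathrm{FABLE}}(m,\eta)$ be FABLE's largest promotion time over instances satisfying Assumptions 1–2 with pairwise $F$, identified $w$, and $|w^\top\theta|\ge\eta$. Let $N_{\mathrm{opt}}(m,\eta)$ be the smallest such worst-case time among valid procedures.

**Theorem 3 (Worst-case promotion time).** There is an absolute constant $\eta_0>0$ such that, for each fixed $\eta\in(0,\eta_0]$, as $m\to\infty$,
$$
\log N_{\mathrm{opt}}(m,\eta)=\Theta(W(m)),\qquad
\log\log N_{\mathrm{FABLE}}(m,\eta)=\Theta(W(m)).
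$$

The optimal time is thus $\exp(d^{1-o(1)})$ but also $\exp(o(d))$. Any bound on either promotion time gives a bound for the Ruzsa–Szemerédi problem.

**Corollary 1 (Torsion in clique complexes).** Among clique complexes $X$ on $n$ vertices, the largest finite order of an element of $H_1(X;\mathbb Z)$ is $\exp(\Theta(W(n)))$.

Appendices A–C contain the proofs.

## 5 Conclusion

Under pairwise constraints, an identified preference can be exponentially expensive to certify, and FABLE's sampling schedule adds a second exponential. A deployment can detect the first problem in advance, because $L(F,w)$ is the value of a linear program. If both reference actions are feasible, it is at most $2$.

The lower bounds are worst-case and asymptotic. They do not show that the small catalogs tested by Jin et al. are hard. We also leave the explicit growth of $W$ undetermined, since by Lemma 1 this is essentially the Ruzsa–Szemerédi problem.

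## Appendix A: Proof of Theorem 1

### A.1 Proof of Lemma 1

Monotonicity and $\mathrm{rs}\le W$ are immediate. A perfect matching $P_1$ gives $W(n)\ge n\log n$.

If a system has $N$ edges, then $|P_i|\le n$ bounds its weight by
$$
n\int_0^{N/n}\big(1+\log(n/y)\big)\,dy=N\big(2+\log(n^2/N)\big).
$$
This expression increases for $N\le n^2$, which proves the upper bound.

In an optimal system of size $kn$, the matchings have nonincreasing sizes, so the first $n$ carry at least $1/k$ of the weight. Changing to the weights for size $n$ loses a factor of at most $1+\log k\le k$. Restricting each side to a random $n$-subset retains a $k^{-2}$ fraction in expectation. ∎

### A.2 Upper bound

**Proposition 1 (Small representations).** Let $G$ be a graph on $n$ vertices. For each triangle $\tau$, let $x_\tau\in\mathbb R^{E(G)}$ have entries $\pm1$ on the edges of $\tau$ and zero elsewhere. Suppose $w$ lies in their span and has $k$ nonzero entries. Put $Q=\exp(C(W(n)+k))$. Then $w=\sum_\tau\gamma_\tau x_\tau$ for some $\gamma$ with $\|\gamma\|_1\le Q\|w\|_1$. If $w$ is integral, the entries of $\gamma$ can be chosen with a common denominator at most $Q$.

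A contrast has four nonzero pair coordinates. Proposition 1 and Lemma 1 therefore give $\log L(m)\le CW(3m)\le C W(m)$.

*Proof.* Assume $w\ne0$. Delete edges of $G$ for as long as $w$ remains in the span of the surviving triangles. We may then assume:

$(\ast)$ In every representation of $w$, every edge lies in a triangle with nonzero coefficient.

An edge outside the support of $w$ must lie in at least two such triangles.

**Reducing to two free edges per triangle.** Call a family of triangles *clean* if its members are edge-disjoint and their union contains no other triangle. A clean family has at most $\mathrm{rs}(n)$ members. To see this, number the vertices, and for each member $z<u<v$ put the bipartite edge $(u,v)$ in $P_z$. Edge-disjointness makes the $P_z$ disjoint matchings. An edge joining two members of $P_z$ would form an additional triangle with $z$.

Take a maximal clean family. Let $H$ consist of its edges and the support of $w$, so that
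$$
h:=|H|\le3W(n)+k.
$$
An edge $e\notin H$ is *tied* if it forms a triangle with two edges of $H$. Fix one such triangle $\tau_e$. The remaining edges outside $H$ are *free*.

No triangle has three free edges, because it could then be added to the clean family. Indeed, any further triangle created in the union would use exactly one new edge, and that edge would be tied.

The vectors $x_{\tau_e}$ are independent, since each contains its own tied edge and no other. Extend them to a basis $B$ of the span of all triangles, and let $B'$ be the added triangles. Let $\gamma$ represent $w$ in this basis. Write $\deg e$ for the number of members of $B$ containing $e$, and $\varphi(\tau)\le2$ for the number of free edges of $\tau$.

If there are $p$ free edges, then $|B|\le|E(G)|$ gives $|B'|\le h+p$. Double counting yields
$$
\sum_{\tau\in B'}(2-\varphi(\tau))+\sum_{e\text{ free}}(\deg e-2)=2|B'|-2p\le2h.
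\tag{2}
$$
Every summand is nonnegative, the second kind by $(\ast)$.

**Excluding shortcuts.** Call $\tau\in B'$ *regular* if it has two free edges, both of degree two. By (2), at most $6h$ members of $B'$ are irregular. Call a regular triangle *good* if the basis triangles across its two free edges are also regular. At most $18h$ members of $B'$ are not good.

We claim that a free edge $e$ of a good triangle lies in exactly two triangles of $G$. Let $\tau_1,\tau_2$ be its basis triangles, both regular, and suppose that $\tau\notin B$ also contains $e$. Write $x_\tau=\sum_{\rho\in B}\gamma'_\rho x_\rho$. Coordinate $e$ shows that $\gamma'_{\tau_1}\ne0$, after exchanging $\tau_1,\tau_2$ if necessary. With $\lambda=\gamma_{\tau_1}/\gamma'_{\tau_1}$, the representation
$$
w=\lambda x_\tau+\sum_{\rho\in B}(\gamma_\rho-\lambda\gamma'_\rho)x_\rho
$$
does not use $\tau_1$.

Let $e'$ be the other free edge of $\tau_1$. It is not in $\tau$, because two edges determine a triangle. Thus at most one triangle of this representation contains $e'$. This contradicts $(\ast)$ and proves the claim.

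**Counting by induced matchings.** The *base* of a good triangle is its nonfree edge, and its *apex* is the opposite vertex. Let $\lambda_e$ count the good triangles with base $e$. We show that
$$
\sum_e\log(1+\lambda_e)\le5W(n).
\tag{3}
$$

Number the vertices uniformly at random, and assign each base $e$ to its lowest-numbered apex $i(e)$. Since $\mathbb E\,i(e)=(n+1)/(1+\lambda_e)$, Jensen's inequality gives
$$
\mathbb E\big[1+\log(n/i(e))\big]\ge\log(1+\lambda_e).
$$
Fix a numbering for which the sum over bases is at least its expectation.

By the claim, both endpoints of a base assigned to $z$ have degree two in the graph induced on the neighbors of $z$. Such a base therefore touches, or is joined by an edge to, at most four other bases assigned to $z$. At least one fifth of those bases form an induced matching $P_z$ of $G$.

These matchings are disjoint. Writing each edge $u<v$ as a bipartite edge $(u,v)$ gives a system as in Section 3.3. This proves (3).

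**Bounding the minors.** By (3), there are at most $8W(n)$ bases. By $(\ast)$, each tied edge $e$ lies in a basis triangle other than $\tau_e$, and that triangle belongs to $B'$. Hence there are at most $8W(n)+54h$ tied edges. At most $8W(n)+72h$ members of $B$ are therefore not good.

Using $\log(\lambda+y)\le\log(1+\lambda)+y$, we obtain
$$
\sum_{e\text{ nonfree}}\log\deg e\le5W(n)+3\big(8W(n)+72h\big).
\tag{4}
$$

Consider any minor of the matrix with rows $(x_\tau)_{\tau\in B}$. Expansion along its nonfree columns gives at most $\prod_{e\text{ nonfree}}\deg e$ signed minors on free columns.

In a nonzero minor on free columns, repeatedly expand along rows or columns that have one nonzero entry. What remains has exactly two nonzero entries in each row and column. It splits into cycle blocks, each with determinant $\pm2$.

Every block contains a column of degree at least three. Otherwise the restriction of $\gamma$ to its rows would be a left null vector, and it is nonzero by $(\ast)$. By (2), there are at most $2h$ blocks, so the free minor is at most $4^h$ in absolute value.

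With (4), this bounds every minor by $\exp(C(W(n)+k))$. Apply Cramer's rule to a nonsingular $|B|\times|B|$ submatrix. Its determinant is a nonzero integer and $|B|\le n^2$, so both conclusions follow. ∎

### A.3 Lower bound

**Proposition 2 (A nearly invisible preference).** There is an absolute constant $\eta_0\in(0,1]$ with the following property. For all large $m$, there are a pairwise set $F$ using several styles, an identified contrast $w$, an action $a_0\in F$, and a vector $\theta$ with $\|\theta\|_\infty\le1$ such that
$$
w^\top\theta=\eta_0,\qquad
x(a)^\top\theta=0\ \text{ on }F\setminus\{a_0\},\qquad
|x(a_0)^\top\theta|\le\eta_0\exp(-cW(m)).
$$

Taking the inner product of any representation of $w$ with $\theta$ gives $|\gamma_{a_0}|\ge\exp(cW(m))$. Proposition 2 therefore completes the proof of Theorem 1.

*Proof.* We use a theorem of Alon and Vũ (1997): the largest absolute entry $\chi(\ell)$ of the inverse of an invertible $\ell\times\ell$ zero-one matrix is $\ell^{(1/2+o(1))\ell}$. Fix $\ell_0\ge3$ such that $\chi(\ell)\ge\ell^{\ell/3}$ for all $\ell\ge\ell_0$. Let $A_\ell$ be an extremal matrix, permuted so that $|(A_\ell^{-1})_{\ell1}|=\chi(\ell)$.

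**A chain of equations.** Take a system $P_1,\dots,P_n$ attaining $W(n)$. Add $n$ isolated edges forming a matching $P_{n+1}$. Add further isolated edges $g_0,\dots,g_{n+1}$, called *relays*. Each $P_i$ remains induced when the relays are adjoined to it. Number the left vertices $1,\dots,n'$, where $n'=3n+2$, and give each edge $e$ a variable $\xi_e$.

Put $\ell_i=\ell_0\lceil\sqrt{n/i}\,\rceil$ for $i\le n+1$. Then $\ell_{n+1}=\ell_0$ and $\sum_i\ell_i\log\ell_i=O(n)$.

Order $P_i$ by left endpoint and cut it into consecutive blocks of $\ell_i$ edges, ignoring the remainder. On the variable vector $\xi$ of each block, impose
$$
A_{\ell_i}\xi+\xi_{\mathrm{in}}(1,0,\dots,0)^\top=0.
$$
Here $\xi_{\mathrm{in}}$ is the last variable of the preceding block, or $\xi_{g_{i-1}}$ for the first block. Also impose $\xi_{g_i}+\xi_{\mathrm{out}}=0$, where $\xi_{\mathrm{out}}$ is the last variable of the last block. If there is no block, take $\xi_{\mathrm{out}}=\xi_{g_{i-1}}$.

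Every value of $\xi_{g_0}$ extends to a solution, and every solution has $|\xi_{g_{n+1}}|=K|\xi_{g_0}|$, where
$$
\log K=\sum_i\Big\lfloor\frac{|P_i|}{\ell_i}\Big\rfloor\log\chi(\ell_i)
\ge\frac13\sum_{i\le n}(|P_i|-\ell_i)\log\ell_i
\ge\frac{W(n)}6-O(n).
\tag{5}
$$
Finally, add the *seed equation* $\xi_{g_0}=0$. Each equation has the form $\sum_{e\in I}\xi_e=0$ for a nonempty induced matching $I$.

**Allowed memory–tool pairs.** Regard memory modes as rows and tool modes as columns. The rows are:

- a root $o$;
- backbone rows $k_0,\dots,k_{n'}$;
- two terminals $u^-,u^+$ for each left vertex $u$.

Each right vertex $v$ is a column. It is allowed with $u^-$ and $u^+$ exactly when $uv$ is an edge.

The other columns are *wires*, each allowed with exactly two rows. We use one wire for each pair
$$
\{k_{u-1},k_u\},\qquad\{k_{u-1},u^-\},\qquad\{u^+,k_u\},\qquad\{o,k_u\},
$$
including $\{o,k_0\}$.

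An equation whose extreme left endpoints are $u_1\le u_2$ corresponds to a cycle in this row–column graph. The cycle goes from $o$ to $k_{u_1-1}$, follows the backbone to $k_{u_2}$, and returns to $o$. It passes from $k_{u-1}$ to $k_u$ through $u^-,v,u^+$ if $uv\in I$, and through the direct wire otherwise.

**Allowed styles.** Assign a subgraph of the row–column graph to each style as follows.

1. A *ground* style receives all rows and all wires.
2. Each equation involving a relay, including the seed, receives its own style.
3. The other equations of $P_i$ are grouped by their row of $A_{\ell_i}$ and their block index modulo three. Each group receives one style. Two equations in a group are separated by a whole block, so their cycles meet only at $o$.
4. Write $g_{n+1}=uv$. Two *readout* styles $s^\pm$ receive paths from the row $i_*=k_{u-1}$ to the wire $j_*=\{o,k_u\}$. The path for $s^+$ reaches $k_u$ through $u^-,v,u^+$. The path for $s^-$ uses the direct wire.

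Each of these subgraphs is induced. A wire in it has no additional neighbor in it. The same holds for a column $v$, because the terminals present belong to edges of one induced matching.

Allow each style with exactly the rows and columns of its subgraph. The feasible actions of that style are then exactly the edges of the subgraph. The construction uses $O(n)$ levels per component. Take $n=\lfloor cm\rfloor$, forbid unused levels, and put
$$
w=x(i_*,j_*,s^+)-x(i_*,j_*,s^-).
$$

**The contrast is identified.** Every residual $r(a)=x(a)^\top\theta$ can be written as
$$
r(i,j,s)=\psi(i,j)-\pi_s(i)+\pi_s(j).
\tag{6}
$$
Suppose $r=0$ on $F$. Subtract the ground potential $\pi_{\mathrm{gr}}$ from every $\pi_s$, and subtract $\pi_{\mathrm{gr}}(i)-\pi_{\mathrm{gr}}(j)$ from $\psi(i,j)$. This preserves $r$ and makes $\psi$ vanish on the allowed cells of all wires.

Define $\xi_{uv}=\psi(u^-,v)-\psi(u^+,v)$. Within a style's subgraph, $\pi_s$ is constant across each wire and drops by $\xi_{uv}$ from $u^-$ to $u^+$. Summing around the cycles gives all the equations, including the seed. The readout paths then give
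$$
w^\top\theta=-\xi_{g_{n+1}}=0.
$$
Thus $w$ lies in the feasible span.

**The user.** Solve all equations except the seed, with $\xi_{g_{n+1}}=-1$ and unused variables zero. Then $|\xi_{g_0}|=1/K$.

In each block, the last variable has the largest absolute value and is at least twice the input in absolute value. The variables of $P_{n+1}$ therefore have total absolute value at most $2\ell_0$. Each of the $O(n^2)$ earlier variables is at most $2^{-\lfloor n/\ell_0\rfloor}$ in absolute value. Hence $\sum_e|\xi_e|\le C_0$ for an absolute constant $C_0\ge1$.

Set $\psi(u^-,v)=\xi_{uv}$, and set $\psi=0$ elsewhere. Use zero potentials for the ground and seed styles. For the other styles, start with zero at $o$ or $i_*$ and propagate the potential along the cycles or path. The equations make this consistent. Set all remaining potentials to zero.

Every parameter is a signed sum of distinct variables, so its absolute value is at most $C_0$. The residual (6) vanishes on $F$ except at one action $a_0$ of the seed style, where it equals $\xi_{g_0}$. The contrast equals $1$. Scale by $\eta_0=1/C_0$, and apply (5) and Lemma 1. ∎

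## Appendix B: Proof of Theorem 2

**Common estimates.** Let $N_t(a)$ count plays of $a$ before round $t$, and put $\sigma_t(a)=\|x(a)\|_{\Lambda_t^{-1}}$. This width is nonincreasing in $t$ and satisfies $\sigma_t(a)^2\le1/N_t(a)$. We also have $|F|\le d^{3/2}$ and $t\le\det\Lambda_t\le t^d$. Consequently,
$$
\sqrt{\log t}\le\beta_t\le\nu_t .
$$

Put
$$
Z_t=\Big\|\sum_{q<t}x(a_q)\big(y_q-f(a_q)\big)\Big\|_{\Lambda_t^{-1}}.
$$
The noise is conditionally $1$-sub-Gaussian. By Theorem 1 of Abbasi-Yadkori et al. (2011), the event
$$
\mathcal E=\{Z_t^2\le\log\det\Lambda_t+2\log20\ \text{ for all }t\}
$$
has probability at least $0.95$. It implies every event $E_t=\{\|\mu_t-\theta\|_{\Lambda_t}\le\beta_t\}$. Each $E_t$ is determined before the round-$t$ sample.

Write $\tilde\theta_t=\mu_t+\nu_t\Lambda_t^{-1/2}G_t$, with $G_t$ standard Gaussian. On $E_t$,
$$
|\tilde f_t(a)-f(a)|\le\nu_t(1+\|G_t\|_2)\,\sigma_t(a).
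\tag{7}
$$

**Part (a): all feasible widths shrink.** Choose an integer $T$ with $\log T\ge C(d+L(F,w)^2/\eta^2)$, where $C$ is large. Put $z=\sqrt{\log T}$ and $\bar\sigma=16/(z\nu_T)$.

Consider $T/2\le t<T$, so that $z\nu_t\bar\sigma\ge8$. Suppose that $E_t$ holds and that some feasible $a$ has $\sigma_t(a)\ge\bar\sigma$. With conditional probability at least
$$
\tfrac12(2\pi)^{-1/2}\exp\big(-(z+1)^2/2\big)\ge T^{-3/4},
$$
the component of $G_t$ along $\Lambda_t^{-1/2}x(a)$ lies in $[z,z+1]$ and its orthogonal part has norm at most $\sqrt{2d}$. In that event $1+\|G_t\|_2\le3z$, and
$$
-1+(z-1)\nu_t\bar\sigma\le\tilde f_t(a)\le\tilde f_t(a_t)\le1+3z\nu_t\sigma_t(a_t).
$$
Hence $\sigma_t(a_t)\ge\bar\sigma/6$.

There can be at most $|F|(1+36/\bar\sigma^2)\le Cd^{5/2}\log^2T$ rounds with such a width. Taking expectations and using monotonicity of the widths gives
$$
\Pr\Big(\mathcal E,\ \max_{a\in F}\sigma_T(a)\ge\bar\sigma\Big)\le CT^{-1/4}d^{5/2}\log^2T\le0.05 .
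$$
Therefore, with probability at least $0.9$, $E_T$ holds and
$$
\beta_T\|w\|_{\Lambda_T^{-1}}\le\nu_TL(F,w)\bar\sigma=16L(F,w)/z<\eta/2 .
$$
Rule (1) then promotes the correct sign.

**Part (b): the informative action is rarely played.** Let $M(T)$ count rounds $t\le T$ in which $E_t$ holds and $a_t=a_0$. We show that, for $T\ge4$,
$$
\mathbb E M(T)\le Cd^{7/2}\log^2T.
\tag{8}
$$

Call a round *typical* if $\|G_t\|_2\le\sqrt d+2\sqrt{\log T}$. This fails with probability at most $T^{-2}$. Call an action *settled* after
$$
k=\Big\lceil256\,\nu_T^2\big(1+\sqrt d+2\sqrt{\log T}\big)^2\Big\rceil\le Cd^2\log^2T
$$
plays. By (7), on $E_t$ in a typical round, a settled action's sampled score is within $1/16$ of its mean.

Optimal actions have mean zero, and all others have mean at most $-1/4$. Suppose $E_t$ holds and no optimal action is settled. Since $\beta_t\le\nu_t$, with conditional probability at least
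$$
\Pr(\mathcal N(0,1)\ge1)-T^{-2}\ge1/12,
$$
the round is typical and a fixed optimal action has a nonnegative sampled score. An unsettled action is then played. There are at most $|F|k$ unsettled plays, so the expected number of rounds of this kind is at most $12|F|k$.

Once an optimal action is settled, a settled $a_0$ cannot be selected on $E_t$ in a typical round. Thus $\mathbb EM(T)\le12|F|k+k+1$, proving (8).

**Part (b): promotion requires many such plays.** By Cauchy–Schwarz, promotion at round $t$ requires
$$
\beta_t<\|\mu_t\|_{\Lambda_t}\le Z_t+\epsilon\sqrt{N_t(a_0)}.
\tag{9}
$$
On $\mathcal E$, this implies $\epsilon^2N_t(a_0)>d$.

For a second bound, let $S_{t,a}$ be the total noise observed at $a$ before round $t$. The identity $\|v\|_{\Lambda^{-1}}^2=\max_u(2u^\top v-u^\top\Lambda u)$ gives
$$
Z_t^2\le\sum_{a:N_t(a)>0}S_{t,a}^2/N_t(a).
$$
Apply Hoeffding's maximal inequality to the first $2^j$ plays of each action, with failure probability $1/(40|F|j^2)$ for each $j\ge1$. With probability at least $0.95$, simultaneously for all $t$,
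$$
Z_t^2\le4|F|\log\big(80|F|\log_2^2(2t)\big).
$$
When $\log t\ge Cd^2$, the right side is at most $(\log t)/4$. In that range, (9) implies $\epsilon^2N_t(a_0)\ge(\log t)/4$.

Outside an event of probability $0.1$, all $E_t$ hold and both bounds apply. Promotion at any round $t$ then requires
$$
M(t)\ge N_t(a_0)\ge\frac{c(1+\log t)}{d\epsilon^2}.
$$
If $2^{j-1}\le1+\log t<2^j$, this forces $M(\lceil\exp(2^j)\rceil)\ge c2^{j-1}/(d\epsilon^2)$. By (8) and Markov's inequality, that event has probability at most $Cd^{9/2}\epsilon^22^j$. Summing over $j\ge1$ with $2^{j-1}\le1+\log T$ proves part (b). ∎

## Appendix C: Proofs of the Remaining Results

### C.1 Proof of Theorem 3

**Upper bounds.** Let $\gamma$ attain $L=L(F,w)$, and put $T=32L^2/\eta^2$. Play each action in its support $\lceil T|\gamma_a|/L\rceil$ times. Estimate the contrast by $\sum_a\gamma_a(\bar y_a-\bar b(a))$, where $\bar y_a$ is the sample mean.

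The error is sub-Gaussian with variance proxy at most $L^2/T$. It is smaller than $\eta/2$ in absolute value with probability at least $1-2\exp(-4)>0.95$. Promoting when the estimate has absolute value at least $\eta/2$ is therefore valid, and it uses at most $T+m^3$ observations. Theorem 1 gives the upper bound on $N_{\mathrm{opt}}$. Theorems 1 and 2(a) give the upper bound on $N_{\mathrm{FABLE}}$.

**Lower bounds.** Use the instance of Proposition 2, with the offset and binary feedback of Theorem 2(b). Then $\epsilon\le\exp(-cW(m))$.

The users $\theta$ and $-\theta$ have opposite preferences. Their feedback laws differ only at $a_0$, where the Kullback–Leibler divergence is at most $(2\epsilon)^2/(1-(3/4)^2)\le10\epsilon^2$. For a valid procedure with promotion time $T$, the chain rule and Pinsker's inequality give
$$
0.45\le\sqrt{5T\epsilon^2}.
$$
Hence $N_{\mathrm{opt}}\ge1/(25\epsilon^2)$.

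Theorem 2(b) gives $1+\log N_{\mathrm{FABLE}}\ge c/(d^{9/2}\epsilon^2)$. Since $\log d=o(W(m))$, both lower bounds follow. ∎

### C.2 Proof of Corollary 1

**Upper bound.** Let $x_\tau$ be the oriented boundary of $\tau$, and let the integral cycle $\zeta$ represent a torsion class. Define $H$, tied edges, and free edges as in Appendix A.2, using only a maximal clean family.

Restricted to the free coordinates, each $x_\tau$ has at most two nonzero entries, each $\pm1$. Within a connected component of these relations, all generators agree up to sign. The quotient lattice is therefore a direct sum of copies of $\mathbb Z$ and $\mathbb Z/2$.

It follows that $2\zeta$ is homologous to a cycle vanishing on free edges. Subtracting multiples of the $x_{\tau_e}$ also clears the tied edges. The resulting cycle has support of size at most $3W(n)$. By Proposition 1, its order is at most $\exp(CW(n))$, and the order of $\zeta$ is at most twice this.

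**Lower bound.** In Appendix A.3, remove the seed and readout styles, and add a style for the equation $\xi_{g_{n+1}}=0$. Let $X$ be the clique complex of the graph of allowed pairs. It has $O(n)$ vertices. With suitable orientations, its cocycles are exactly the pairs $(\psi,\pi)$ for which (6) vanishes on feasible actions.

Let $\zeta$ be the cycle of the seed equation. Every real cocycle has $\xi_{g_{n+1}}=0$, hence $\xi_{g_0}=0$, so it vanishes on $\zeta$. Thus $\zeta$ has finite order $q$.

The solution with $\xi_{g_{n+1}}=-1$, reduced modulo one, defines an $\mathbb R/\mathbb Z$-valued cocycle whose value on $\zeta$ is $\pm1/K$. Therefore $q/K$ is an integer, and $q\ge K$. Equation (5) and Lemma 1 complete the proof. ∎
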